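# Generating an Efficient Outcome Point with Lipschitz Stability Takes Exactly $p$ Rounds of Convex Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy, Kim and Thien generate a first outcome point of a convex program with $p$ objectives in two rounds: they compute the ideal point and then shoot a ray from it. The result depends Lipschitz continuously on the problem. It is efficient for $p=2$, but may be only weakly efficient for $p\ge3$. We determine how far this can be improved by deterministic procedures that see a problem, with objective values in $[0,1]$, only through convex nondecreasing scalarizations, finitely many per round. If such a procedure has fewer than $p$ rounds and always returns an efficient point, then perturbations of size $\delta$ can move its output by order $\sqrt\delta$, even on linear problems. With $p$ rounds, Lipschitz stability is attainable. More generally, a Lipschitz procedure with $r\le p$ rounds can guarantee that $r$ objectives cannot be improved without a sacrifice, and it cannot guarantee $r+1$.

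## 1. Introduction

We study the convex multiobjective programming problem

$$\operatorname{Min}\ f(x)=(f_1(x),\dots,f_p(x)),\quad\text{s.t. } x\in X, \tag{VP$_X$}$$

where $p\ge2$, the set $X\subset\mathbb R^n$ is nonempty, compact and convex, and the convex functions $f_j:\mathbb R^n\to\mathbb R$ are scaled so that $0\le f_j\le1$ on $X$. In the outcome space, the problem is described by $G=f(X)+\mathbb R^p_+$. The sets arising in this way form the class

$$\mathcal G=\{Y+\mathbb R^p_+\mid Y\subset[0,1]^p\text{ is nonempty, compact and convex}\}.$$

We call $G$ *polyhedral* if $Y$ can be taken to be a polytope. These are the sets that come from linear problems.

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $e^i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The notation $a\gg b$ means that $a_i>b_i$ for all $i$. The coordinatewise minimum is denoted by $\wedge$. Note that $y\in G$ implies $y\wedge\mathbf 1\in G$. The Hausdorff distance on $\mathcal G$ is

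$$\operatorname{dist}(G,G')=\min\{\delta\ge0\mid G+\delta\mathbf 1\subset G',\ G'+\delta\mathbf 1\subset G\}.$$

Changing every $f_j$ by at most $\delta$ changes $G$ by at most $\delta$.

Objective $i$ is *tight* at $y\in G$ if $y-te^i\notin G$ for all $t>0$. A point is efficient exactly when all $p$ objectives are tight. By convexity, it is weakly efficient exactly when at least one is tight.

Outcome points are usually generated by *scalar problems*

$$\min\ \varphi(y),\quad\text{s.t. } y\in G, \tag{P$_\varphi$}$$

where $\varphi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and nondecreasing. Weighted sums, $\varepsilon$-constraint problems and ray problems all have this form. An *answer* to (P$_\varphi$) consists of the optimal value and, if that value is finite, one optimal point.

An *$r$-round scheme* is a deterministic procedure of the following kind. In each round it chooses finitely many scalar problems, as an arbitrary function of the earlier answers, and receives their answers. It has no control over which optimal point is reported. After round $r$ it returns a point, again an arbitrary function of the answers. The scheme *guarantees $k$ tight objectives* if, in every run on every $G\in\mathcal G$, the output lies in $G$ and has at least $k$ tight objectives. Its *modulus* $\omega(\delta)$ is the supremum of $\|z-z'\|$ over outputs $z,z'$ of runs on sets $G,G'$ with $\operatorname{dist}(G,G')\le\delta$.

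Building on Benson [2], Thuy, Kim and Thien [1] compute the ideal point and then intersect the boundary of $G$ with segments leading to a fixed upper point. Their Proposition 2.3 asserts that the resulting points are efficient, where Benson had obtained only weak efficiency. Their first point is the output of a two-round scheme with $\omega(\delta)=O(\delta)$. It is essentially the Kalai–Smorodinsky solution [3], which Roth [4] showed need not be efficient for three or more players. Accordingly, the proposition fails for $p\ge3$ (Section 2.3). This raises the question of whether other scalar problems could restore efficiency without losing stability.

The closest earlier results concern different requirements. Roth [4] proves that efficiency is incompatible with the other Kalai–Smorodinsky axioms. Wierzbicki [5] studies the conflict between completeness and robust computability of parametric scalarizations. Tanino [6] treats the stability of the whole efficient set, and Svaiter [7] finds the optimal Hölder exponent $1/2$ for the multiobjective steepest descent direction. The Steiner point of a convex body is Lipschitz continuous (see [8]), but is generally not efficient. We know of no earlier result relating stability to the number of rounds.

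We prove two matching results.

**Theorem 1.1.** *Let $1\le r<p$. For every $r$-round scheme that guarantees $r+1$ tight objectives, there is $c>0$, depending on the scheme, such that*

$$\omega(\delta)\ge c\sqrt\delta\qquad(0<\delta\le1).$$

*This remains true if both the guarantee and the modulus are restricted to polyhedral sets.*

**Theorem 1.2.** *Let $1\le r\le p$. There is an $r$-round scheme that guarantees $r$ tight objectives and satisfies $\omega(\delta)\le C_r\delta$, where $C_r$ depends only on $r$.*

Thus, under Lipschitz stability, each round secures exactly one more objective, and an efficient point takes exactly $p$ rounds.

Section 2 proves Theorem 1.1, shows that its exponent is sharp, and applies it to the procedure of [1]. Section 3 proves Theorem 1.2.

## 2. A Lower Bound on the Number of Rounds for Problem (VP$_X$)

We use a resisting oracle in the sense of Nemirovski and Yudin [9]. After each round, we enlarge $G$ near the output so that none of the answers obtained so far says anything about $G$ near the new output.

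### 2.1. Theoretical Basis

Let $\Delta=\{w\ge0\mid\langle w,\mathbf 1\rangle=1\}$. For a polyhedron $P=P+\mathbb R^p_+$ and a boundary point $z$ of $P$, put

$$W(z,P)=\{w\in\Delta\mid\langle w,y-z\rangle\ge0\ \ \forall y\in P\}.$$

We scale the inner facet normals of $P$ to lie in $\Delta$. Then $W(z,P)$ is the convex hull of the normals of the facets through $z$. Objective $i$ is tight at $z$ if and only if one of these normals has $w_i>0$.

For a nonempty polytope $W\subset\Delta$, put

$$C(W)=\{y\mid\langle w,y\rangle\ge0\ \ \forall w\in W\}.$$

A vector $w\in\Delta$ is bounded below on $C(W)$ if and only if $w\in W$. Moreover, $P\subset z+C(W(z,P))$, and the two sets coincide near $z$.

We say that $W$ has *order at most $j$* if it is the intersection of a face of $\Delta$ with at most $j$ hyperplanes through the origin. Each vertex of such a polytope is a basic solution of at most $j+1$ equations, so it has at most $j+1$ positive coordinates. The faces of $W$ also have order at most $j$, because they are obtained by setting coordinates to zero.

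For the rest of this subsection, fix a nonempty $W$ of order at most $j$, and write $C=C(W)$. Fix $u$ with $\|u\|\le\frac12$ such that $\langle\cdot,u\rangle$ takes distinct values at the vertices of $W$. For $\theta\in[-1,1]$, define

$$v_\theta=u+\theta\mathbf 1,\qquad Q_\theta=[-1,1]v_\theta+C. \tag{2.1}$$

**Proposition 2.1.** *If a boundary point $\zeta$ of $Q_\theta$ lies in $(-1,1)v_\theta+C$, then $W(\zeta,Q_\theta)$ is contained in $W$ and has order at most $j+1$.*

*Proof.* Write $\zeta=tv_\theta+y$ with $|t|<1$ and $y\in C$. A linear function is minimized over $Q_\theta$ at $\zeta$ exactly when it is minimized over the two summands at $tv_\theta$ and $y$. Hence

$$W(\zeta,Q_\theta)=\{w\in W\mid\langle w,y\rangle=0,\ \langle w,v_\theta\rangle=0\}.$$

The first equation defines a face of $W$, and the second adds at most one hyperplane. □

**Proposition 2.2.** *For each $\theta$ there is $\varepsilon(\theta)>0$ with the following property. If $\zeta\in Q_\theta$ is within maximum-norm distance $\varepsilon(\theta)$ of both $v_\theta+C$ and $-v_\theta+C$, then at most $j+1$ objectives are tight at $\zeta$ in $Q_\theta$.*

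*Proof.* Let $w^1,w^2,\dots$ be the vertices of $W$. Since $\langle w^k,v_\theta\rangle=\langle w^k,u\rangle+\theta$, at most one vertex is orthogonal to $v_\theta$. Call it *exceptional* if it exists.

Every facet normal $w$ of $Q_\theta$ lies in $W$. Fix a convex representation $w=\sum_k\lambda_kw^k$, and put

$$\beta(w)=\sum_k\lambda_k|\langle w^k,v_\theta\rangle|.$$

Then $\beta(w)>0$ unless $w$ is the exceptional vertex. Choose $\varepsilon(\theta)>0$ smaller than each of these finitely many positive numbers.

The hypothesis on $\zeta$ gives $\langle w^k,\zeta\rangle\ge|\langle w^k,v_\theta\rangle|-\varepsilon(\theta)$ for all $k$. If the facet with normal $w$ contains $\zeta$, then, since $0\in Q_\theta$,

$$0\ge\langle w,\zeta\rangle\ge\beta(w)-\varepsilon(\theta).$$

So $w$ is the exceptional vertex, which has at most $j+1$ positive coordinates. □

Consider a scalar problem (P$_\varphi$) on $G$ with optimal value $m$, and let $D=\{y\mid\varphi(y)<m\}$. We say that the problem is *blind at* $z\in G$ if there is an affine function $a$, called a *witness*, such that

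$$a\le0\text{ on }D,\qquad a\ge0\text{ on }G,\qquad a(z)>0.$$

**Proposition 2.3.** *Let $a$ be a witness for a scalar problem on $G=Y+\mathbb R^p_+$, and let $V$ be a compact convex set on which $a>0$. Put $G'=\operatorname{conv}(Y\cup V)+\mathbb R^p_+$. Then every answer for $G$ is an answer for $G'$, and $a$ remains a witness at every point of $G'$ where it is positive.*

*Proof.* Since $a\ge0$ on $G$, the function $a$ is nondecreasing. Hence $a>0$ on $G'\setminus G$, and so $G'\cap D=\emptyset$. As $G\subset G'$, the optimal value is unchanged and optimal points remain optimal. □

The next proposition shows that a given scalar problem can see the middle of a short segment only for a narrow range of its directions.

**Proposition 2.4.** *Fix $z\in\mathbb R^p$ and a function $\varphi$ as in (P$_\varphi$). For almost every $b\in\mathbb R^p$ there are $\theta^*\in[-\frac12,\frac12]$, $M>0$ and $\ell_0>0$ with the following property. Let*

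$$0<\ell\le\ell_0,\qquad|\theta|\le1,\qquad|\theta-\theta^*|\ge M\ell,\qquad P=z+b+\ell Q_\theta.$$

*Suppose that $G'\in\mathcal G$ is contained in $P$ and coincides with $P$ near a point $z'\in z+b+(-\ell,\ell)v_\theta+C$. Then (P$_\varphi$) on $G'$ is blind at $z'$.*

*Proof.* The extended-real function

$$\Phi(b)=\inf\{\varphi(y)\mid y\in z+b+C\}$$

is convex and nondecreasing, and $\inf\Phi=\inf\varphi$. The convex sets $\{\Phi<+\infty\}$ and $\{\Phi\le\inf\varphi\}$ have boundaries of measure zero. Also, the subdifferential of a finite convex function on an open set is differentiable almost everywhere [10, Theorems 13.2 and 13.51]. Therefore almost every $b$ satisfies one of the following.

- (a) $\Phi=+\infty$ near $b$.
- (b) $\Phi=\inf\varphi$ near $b$.
- (c) $\Phi$ is finite near $b$ and has a gradient $g\ge0$, $g\ne0$, at $b$. Moreover, $\|g'-g\|\le M_0\|b'-b\|$ for some $M_0$, all $b'$ near $b$ and all $g'\in\partial\Phi(b')$.

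Choose $\ell_0$ so that the relevant neighborhood contains all points within distance $3\ell_0$ of $b$. In cases (a) and (b), take $\theta^*=0$ and $M=1$. In case (c), take $\theta^*=-\langle g,u\rangle/\langle g,\mathbf 1\rangle$. The value of $M$ for this case is chosen below.

Let $m$ be the optimal value on $G'$, and let $D=\{\varphi<m\}$. If $D$ is empty, then $a\equiv1$ is a witness. Assume that $D\neq\emptyset$.

In case (a), $D$ is disjoint from the convex set $P-\ell\mathbf 1$, whose interior contains $G'$. A nonconstant affine function separating these two sets is a witness.

In the other cases, separate $D$ from $G'$ by $a(y)=\langle w,y\rangle-\mu$ with $w\in\Delta$. We show that $a(z')>0$. Suppose instead that $a(z')=0$. Then $z'$ minimizes $\langle w,\cdot\rangle$ on $P$ locally, and hence globally. By the position of $z'$,

$$w\in W,\qquad\langle w,v_\theta\rangle=0,\qquad\mu=\langle w,z+b\rangle.$$

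If $\langle w,b'-b\rangle>0$, then $a>0$ on $z+b'+C$, so this set misses $D$. Thus

$$\Phi(b')\ge m>\inf\varphi\quad\text{whenever }\langle w,b'-b\rangle>0. \tag{2.2}$$

This excludes case (b).

In case (c), let $b^*$ minimize $\Phi$ on $b+[-\ell,\ell]v_\theta$. Then $\langle w,b^*-b\rangle=0$, and $\Phi(b^*)\le m$ because $G'\subset P$. By (2.2) and continuity, $b^*$ is a local minimizer of $\Phi$ on the half-space $\{b'\mid\langle w,b'-b\rangle\ge0\}$. Hence $\lambda w\in\partial\Phi(b^*)$ for some $\lambda\ge0$. Since $\|v_\theta\|\le\frac32$,

$$\langle g,\mathbf 1\rangle\,|\theta-\theta^*|=|\langle g,v_\theta\rangle|=|\langle g-\lambda w,v_\theta\rangle|\le\tfrac94pM_0\ell.$$

This is a contradiction if $M>9pM_0/(4\langle g,\mathbf 1\rangle)$. □

### 2.2. The Construction

*Proof of Theorem 1.1.* We consider only polyhedral sets, and $\omega$ denotes the modulus on these sets. Replacing the output $z$ by $z\wedge\mathbf 1$ preserves tight objectives and does not increase $\omega$. So we may assume that all outputs are at most $\mathbf 1$.

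Since $\omega$ is nondecreasing, it suffices to derive a contradiction from

$$\liminf_{\delta\downarrow0}\ \omega(\delta)/\sqrt\delta=0. \tag{2.3}$$

Under (2.3), we have $\omega(\delta)\to0$ as $\delta\downarrow0$. Hence the output $z(G)$ is independent of the run and is continuous in $G$.

A *state of level $j$* consists of a polyhedral set $G=Y+\mathbb R^p_+$, with $Y\subset(0,1]^p$, and answers for rounds $1,\dots,j$ on $G$, such that:

- (S1) every problem of these rounds is blind at $z(G)$;
- (S2) $W(z(G),G)$ has order at most $j$;
- (S3) $z_i(G)<1$ for every tight objective $i$.

The set $\frac12\mathbf 1+\mathbb R^p_+$ gives a state of level $0$. Given a state of level $j<r$, we construct one of level $j+1$. Write $z=z(G)$, $W=W(z,G)$ and $C=C(W)$, and choose $u$, $v_\theta$ and $Q_\theta$ as in (2.1). The recorded answers determine the functions $\varphi_1,\dots,\varphi_N$ of round $j+1$. We may assume that $N\ge1$.

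*Step 1 (Choice of parameters).* Choose $\rho>0$ so that $G$ and $z+C$ coincide within distance $2\rho$ of $z$. Decrease $\rho$ until the following hold for all $y$ in the box $U=\{y\mid\|y-z\|\le\rho\}$: we have $y\gg0$, all witnesses from (S1) are positive at $y$, and $y_i<1$ for every objective $i$ that is tight at $z$.

Choose $\beta\in(0,\rho]$ with $\omega(\beta)<\rho$. Choose $b\ll0$ with $\|b\|<\beta$ such that Proposition 2.4 applies to all of $\varphi_1,\dots,\varphi_N$. This gives numbers $\theta_1,\dots,\theta_N$ and common constants $M$ and $\ell_0$.

By (2.3), there are arbitrarily small $\ell>0$ with

$$M\ell+\frac{\omega(2M\ell^2)}{\ell}\le\min_q\varepsilon(\theta_q). \tag{2.4}$$

Take such an $\ell\le\min\{\ell_0,\rho/2\}$, so small that

- $-\beta\mathbf 1\le b+tv_\theta\le0$ for all $|t|\le\ell$ and $|\theta|\le1$;
- the intervals $[\theta_q-M\ell,\theta_q+M\ell]$ lie in $(-1,1)$, and any two of them are equal or disjoint.

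*Step 2 (A family of problems).* For $\theta\in[-1,1]$, put

$$P_\theta=z+b+\ell Q_\theta,\qquad G_\theta=\operatorname{conv}\big(Y\cup(P_\theta\cap U)\big)+\mathbb R^p_+.$$

Since $G\subset z+C\subset P_\theta$, we have

$$G\subset G_\theta\subset P_\theta,\qquad G_\theta\cap U=P_\theta\cap U. \tag{2.5}$$

Let $y\in P_\theta\cap U$. The point $y\wedge\mathbf 1$ lies in $U$, and it differs from $y$ only in coordinates where all members of $W$ vanish. So it also lies in $P_\theta$. Consequently $G_\theta$ is generated by a polytope in $(0,1]^p$.

Next, $y+\beta\mathbf 1$ lies in $z+C$ and is within distance $2\rho$ of $z$, so it lies in $G$. Therefore $\operatorname{dist}(G_\theta,G)\le\beta$, and $z(G_\theta)\in\operatorname{int}U$.

Finally, let $\eta=\ell|\theta-\theta'|$, so that $\eta\le\rho$. The point

$$(1-\eta/\rho)\,y+(\eta/\rho)(z+\rho\mathbf 1)$$

lies in $U$ and in $P_\theta+\eta\mathbf 1\subset P_{\theta'}$. It is within distance $2\eta$ of $y$. Hence

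$$\operatorname{dist}(G_\theta,G_{\theta'})\le2\ell|\theta-\theta'|. \tag{2.6}$$

By Proposition 2.3, the answers of rounds $1,\dots,j$ remain valid for $G_\theta$, and their problems are blind at $z(G_\theta)$. With these answers, round $j+1$ still consists of $\varphi_1,\dots,\varphi_N$.

*Step 3 (Choice of $\theta$).* Define the continuous function

$$\zeta(\theta)=\frac{z(G_\theta)-z-b}{\ell}\in Q_\theta.$$

By (2.5) and the guarantee, at least $r+1>j+1$ objectives are tight at $\zeta(\theta)$ in $Q_\theta$. The sets

$$\Theta^\pm=\{\theta\in[-1,1]\mid\zeta(\theta)\in\pm v_\theta+C\}$$

are closed, and they are disjoint by Proposition 2.2. Since $v_1\gg0$, the set $v_1+C$ lies in the interior of $Q_1$, so $1\notin\Theta^+$. Similarly, $-1\notin\Theta^-$.

Call $\theta$ *good* if $|\theta-\theta_q|\ge M\ell$ for all $q$. We claim that some good $\theta$ lies outside $\Theta^+\cup\Theta^-$.

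Otherwise $-1\in\Theta^+$ and $1\in\Theta^-$, and each component of the good set lies in one of $\Theta^+$ and $\Theta^-$. So for some $q$,

$$\theta_q-M\ell\in\Theta^+,\qquad\theta_q+M\ell\in\Theta^-.$$

Between either of these parameters and $\theta_q$, the vector $v_\theta$ changes by $M\ell$. By (2.6), $\zeta$ changes by at most $\omega(2M\ell^2)/\ell$. By (2.4), the point $\zeta(\theta_q)$ is then within distance $\varepsilon(\theta_q)$ of both $v_{\theta_q}+C$ and $-v_{\theta_q}+C$. This contradicts Proposition 2.2 and proves the claim.

For a parameter $\theta$ as in the claim, $\zeta(\theta)\in(-1,1)v_\theta+C$. By Proposition 2.4, the problems of round $j+1$ on $G_\theta$ are blind at $z(G_\theta)$. Record any answers to them, so that (S1) holds. By Proposition 2.1, the polytope $W(z(G_\theta),G_\theta)=W(\zeta(\theta),Q_\theta)$ has order at most $j+1$, which is (S2). It is also contained in $W$, so no new objective is tight, and (S3) follows from $z(G_\theta)\in U$. We have obtained a state of level $j+1$.

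*Step 4 (The contradiction).* Take a state of level $r$, with output $z$. For small $t>0$, the point $z-t\mathbf 1$ lies in $(0,1]^p$, and every witness is positive there. By Proposition 2.3, all answers of all $r$ rounds are valid for

$$\operatorname{conv}(Y\cup\{z-t\mathbf 1\})+\mathbb R^p_+.$$

The scheme therefore has a run on this set that returns $z$. No objective is tight at $z$ in this set, contrary to the guarantee. □

*Remark 2.5.* Dual information does not help. Suppose that an answer with optimal point $y^*$ also reports, whenever one exists, a multiplier $w\in\partial\varphi(y^*)$ with $\langle w,y-y^*\rangle\ge0$ on $G$. A zero multiplier always remains valid. A nonzero one separates $D$ from $G$, so the proof of Proposition 2.4 shows that it defines a witness. If we use this witness, the multiplier remains valid throughout the construction. If no multiplier exists, none appears when $G$ grows.

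*Remark 2.6.* The exponent $1/2$ cannot be improved, by the classical estimate for metric projections. Minimizing $\sum_i\max\{y_i,0\}^2$ takes one round and gives an efficient point $z\in[0,1]^p$. Let $z'$ be the corresponding point of a set at distance $\delta$. Adding the optimality conditions

$$\langle z,z'+\delta\mathbf 1-z\rangle\ge0,\qquad\langle z',z+\delta\mathbf 1-z'\rangle\ge0$$

gives $|z-z'|\le\sqrt{2p\delta}$.

### 2.3. Example

We apply Theorem 1.1 to the first point generated in [1], with the upper point $y^M=2\cdot\mathbf 1$. Round 1 computes the ideal point $y^m$, where $y^m_i=\min_{y\in G}y_i$. Round 2 computes

$$\lambda^*=\min_{y\in G}\max_i\frac{y_i-y^m_i}{2-y^m_i},$$

and the output is $y^w=y^m+\lambda^*(y^M-y^m)$.

This scheme guarantees two tight objectives. If $\lambda^*=0$, then $y^w=y^m$ is efficient. Otherwise $y^w\gg y^m$ is a boundary point of $G$. A normal in $\Delta$ supporting $G$ at $y^w$ cannot be a unit vector $e^i$, and each of its positive coordinates is a tight objective.

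The scheme is also Lipschitz. If $G$ changes by $\delta$, then $y^m$ and $G\cap[0,1]^p$ change by at most $\delta$. On $[0,1]^2$, the partial derivatives of $(y-m)/(2-m)$ are bounded in absolute value by $1$ and $2$. So $\lambda^*$ changes by at most $3\delta$, and $\omega(\delta)\le7\delta$.

Now let $p\ge3$ and $Y=\operatorname{conv}\{e^1,e^2\}$. Then $y^m=0$ and $y^w=\frac12\mathbf 1$, which is dominated by $\frac12(e^1+e^2)$. This is Roth's phenomenon [4]. It shows that Proposition 2.3 of [1], and the identity (2.13) in its proof, fail for $p\ge3$.

By Theorem 1.1, the guarantee of two tight objectives is nevertheless optimal among Lipschitz two-round schemes, for every $p$. Any Lipschitz repair that always produces an efficient point needs at least $p-2$ further rounds.

## 3. Generating an Efficient Outcome Point in $p$ Rounds

### 3.1. Theoretical Basis

Let $F:\mathbb R^d\to\mathbb R$ be convex, with conjugate $F^*(w)=\sup_x\{\langle w,x\rangle-F(x)\}$. For $s>0$, call $F$ *$s$-coercive* if $F(x)-s|x|\to\infty$ as $|x|\to\infty$. For such a function, the set

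$$Z_s(F)=\{x\mid\text{some }\xi\in\partial F(x)\text{ has }|\xi|\le s\}$$

is nonempty. Its *dimension* means the dimension of its affine hull. We show that finitely many values of $F^*$ determine a stable penalty that lowers this dimension.

**Proposition 3.1.** *For each $d\ge1$ there are $\kappa\in(0,\frac12]$ and $B>0$ with the following property. For every $s>0$ there are a finite set $\Lambda_s\subset\{|w|\le s\}$ and a rule assigning a function $R_F$ to each $s$-coercive convex $F$. The rule uses only the values of $F^*$ on $\Lambda_s$, and:*

1. *$R_F$ is nonnegative, convex and $(s/2)$-Lipschitz for $|\cdot|$;*
2. *$Z_{\kappa s}(F+R_F)$ is contained in $Z_s(F)$, and it is a single point or has smaller dimension than $Z_s(F)$;*
3. *$\sup|R_F-R_{F'}|\le B\sup|F-F'|$ for any two such functions $F,F'$.*

*Proof.* Put

$$\gamma=\frac1{4d(d+1)^2},\qquad L=12\gamma^{-3/2},\qquad S=12dL,\qquad\sigma=\frac1{2\sqrt d},\qquad\kappa=\frac\sigma S.$$

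Multiplying $F$ by $S/s$, and the resulting penalty by $s/S$, reduces the statement to the case $s=S$. Let

$$\Lambda_S=\{w\in d^{-1}\mathbb Z^d\mid|w|\le S\}.$$

This set contains $0$ and all $\pm e^i$. Since $\min F=-F^*(0)$ is known, we may assume that $\min F=0$. This normalization at most doubles uniform distances.

*Step 1 (An approximate sublevel set).* Define

$$h=\max_i\big(F^*(e^i)+F^*(-e^i)\big)\ge0,\qquad\bar x_i=\tfrac12\big(F^*(e^i)-F^*(-e^i)\big),$$

$$\widehat F(x)=\max_{w\in\Lambda_S}\{\langle w,x\rangle-F^*(w)\},\qquad K=\{x\mid\widehat F(x)\le h\}.$$

Then $0\le\widehat F\le F$ and $\min\widehat F=0$. The choices $w=\pm e^i$ give

$$F(x)\ge\widehat F(x)\ge\|x-\bar x\|-h/2. \tag{3.1}$$

In particular, $\|x-\bar x\|\le3h/2$ on $K$.

If $h=0$, then $\bar x$ minimizes $F$, and we set $R_F(x)=\frac S2|x-\bar x|$. Then $Z_\sigma(F+R_F)=\{\bar x\}$, so properties 1 and 2 hold. Assume until Step 4 that $h>0$. Then $K$ has nonempty interior.

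The diameter of $K$ is at least $h$. To see this, let $i$ attain the maximum defining $h$, and let $x^\pm$ attain $F^*(\pm e^i)$. Then

$$x^+_i-x^-_i=h+F(x^+)+F(x^-)=:T.$$

Contracting $x^+$ and $x^-$ toward a minimizer of $F$ by the factor $h/T$ gives two points of $K$ whose $i$th coordinates differ by $h$.

We next show that

$$F(y)+\langle\xi,x-y\rangle\le4h\qquad\text{for }x\in K,\ \xi\in\partial F(y),\ |\xi|\le S. \tag{3.2}$$

The left side equals $\chi(\xi)$, where $\chi(w)=\langle w,x\rangle-F^*(w)$ is concave. Rounding $\xi/2$ to the lattice gives a point $(\xi+w')/2\in\Lambda_S$ with $\sum_i|w'_i|\le1$. We have $\chi(\pm e^i)\ge-\|x-\bar x\|-h/2\ge-2h$, and hence $\chi(w')\ge-2h$. Therefore

$$\chi(\xi)\le2\chi\big((\xi+w')/2\big)-\chi(w')\le4h.$$

*Step 2 (The penalty).* Let $c$ and $h^2A$ be the mean and the covariance matrix of the uniform distribution on $K$. We use the following consequence of [11, Theorem 4.1]: a convex body in $\mathbb R^d$ with mean zero and identity covariance contains the Euclidean unit ball $\mathbb B$ and lies in $(d+1)\mathbb B$. Thus

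$$c+hA^{1/2}\mathbb B\subset K\subset c+(d+1)hA^{1/2}\mathbb B. \tag{3.3}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and put $\lambda_{d+1}=0$. Fix a corresponding orthonormal eigenbasis, and let $\Pi_k$ be the orthogonal projection onto the span of its first $k$ vectors. Step 1 and (3.3) give $d\gamma\le\lambda_1\le3d$. Define

$$N(x)=\sum_{k=1}^d(\lambda_k-\lambda_{k+1})|\Pi_kx|,$$

$$R_F(x)=\max\Big\{LN(x-c),\ \frac S2\big(|x-c|-13\sqrt d\,h\big)\Big\}. \tag{3.4}$$

The norm $N$ satisfies $LN(x)\le\frac S4|x|$. Hence property 1 holds, and $R_F(c)=0$.

*Step 3 (The dimension drops).* Choose $k$ with $\lambda_k-\lambda_{k+1}\ge\gamma$, and let

$$E=\{y\mid\Pi_k(y-c)=0\}.$$

By (3.3), $c\pm\sqrt\gamma\,he\in K$ for every Euclidean unit vector $e$ in the range of $\Pi_k$.

Let $y\in Z_\sigma(F+R_F)$. There are $\xi\in\partial F(y)$ and $\xi'\in\partial R_F(y)$ with $|\xi+\xi'|\le\sigma$. Then $|\xi|\le S$, so $y\in Z_S(F)$. Also,

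$$\langle\xi',y-c\rangle\ge R_F(y)-R_F(c)\ge0.$$

Using (3.1), and (3.2) with $x=c$, we obtain

$$|y-c|/\sqrt d-2h\le F(y)\le4h+\sigma|y-c|.$$

Hence $|y-c|\le12\sqrt d\,h$, and so $R_F=LN(\cdot-c)$ near $y$.

Suppose that $y\notin E$, and put $e=\Pi_k(y-c)/|\Pi_k(y-c)|$. For small $t>0$, subtracting $te$ from $y-c$ shrinks its first $k$ eigencoordinates by a common factor and leaves the others fixed. No term of $N$ increases, and the $k$th term decreases by at least $\gamma t$. Thus $\langle\xi',e\rangle\ge L\gamma$. For $x=c-\sqrt\gamma\,he\in K$, it follows that

$$\langle\xi,x-y\rangle\ge-\sigma|x-y|+\langle\xi',y-c\rangle+\sqrt\gamma\,h\langle\xi',e\rangle\ge-7h+12h.$$

Since $F(y)\ge0$, this contradicts (3.2). Therefore

$$Z_\sigma(F+R_F)\subset Z_S(F)\cap E.$$

It remains to find a point of $Z_S(F)$ outside $E$. Take $x\in K$ at Euclidean distance $\sqrt\gamma\,h$ from $E$, and let $y$ minimize $F+S|\cdot-x|$. Some $\xi\in\partial F(y)$ satisfies $|\xi|\le S$ and $\langle\xi,x-y\rangle=S|x-y|$. By (3.2), $|x-y|\le4h/S<\sqrt\gamma\,h$. So $y\in Z_S(F)\setminus E$, which proves property 2.

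*Step 4 (Stability).* Let $F$ and $F'$ be normalized, with $\sup|F-F'|\le\delta$. Primes mark the objects built from $F'$, and the constants in $O(\cdot)$ depend only on $d$. The conjugates differ by at most $\delta$ on $\Lambda_S$. Hence

$$|h-h'|\le2\delta,\qquad\|\bar x-\bar x'\|\le\delta,\qquad\sup|\widehat F-\widehat F'|\le\delta.$$

In all cases, $R_F$ differs from $\frac S2|\cdot-\bar x|$ by $O(h)$ uniformly. This proves property 3 when $h\le6\delta$.

Suppose that $h>6\delta$. Both $K$ and $K'$ contain $\{\widehat F\le h-3\delta\}$ and lie in $\{\widehat F\le h+3\delta\}$. Since $\widehat F$ is convex with minimum zero, the smaller sublevel set contains a homothetic copy of the larger one, with ratio $(h-3\delta)/(h+3\delta)$. So the uniform distributions on $K$ and $K'$ differ by $O(\delta/h)$ in total variation. Both are supported within $O(h)$ of $\bar x$. Consequently

$$c-c'=O(\delta),\qquad A-A'=O(\delta/h).$$

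Now observe that

$$(\lambda_k-\lambda_{k+1})\Pi_k=(A-\lambda_{k+1}I)_+-(A-\lambda_kI)_+,$$

where $(\cdot)_+$ is the projection onto the positive semidefinite cone. This projection is nonexpansive in the Frobenius norm, and the ordered eigenvalues are Lipschitz functions of $A$. Hence $|N(x)-N'(x)|=O(\delta|x|/h)$.

The second terms in (3.4) for $F$ and $F'$ differ by $O(\delta)$ everywhere. They determine both maxima when $|x-c|\ge26\sqrt d\,h$ and $|x-c'|\ge26\sqrt d\,h'$. At all other points $|x-c|=O(h)$, so the first terms also differ by $O(\delta)$. This proves property 3. □

### 3.2. The Algorithm

Let $H=\{x\in\mathbb R^p\mid\langle\mathbf 1,x\rangle=0\}$. Identify $H$ isometrically with $\mathbb R^d$, where $d=p-1$, and let $\pi$ be the orthogonal projection onto $H$. For $G\in\mathcal G$, define

$$F_0(x)=\min\{t\mid x+t\mathbf 1\in G\},\qquad x\in H.$$

This function is convex and $1$-Lipschitz. Since $G\subset\mathbb R^p_+$, it satisfies $F_0(x)\ge\max_i(-x_i)\ge|x|/p$. Changing $G$ by $\delta$ changes $F_0$ by at most $\delta$ uniformly.

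If $R:H\to\mathbb R$ is convex and $\frac1{2p}$-Lipschitz, then

$$\min\ \tfrac1p\langle\mathbf 1,y\rangle+R(\pi y),\quad\text{s.t. }y\in G, \tag{T$_R$}$$

has a convex nondecreasing objective, so it is a scalar problem. Its optimal value is $\min(F_0+R)$. Its optimal points are the points $x+F_0(x)\mathbf 1$, where $x$ minimizes $F_0+R$.

**Algorithm 1.**

*Initialization.* Set $s_j=\kappa^j/(2p)$ for $j=0,\dots,d$, and set $R_0=0$. We write $F_j=F_0+R_j$.

*Round $j+1$, for $j=0,\dots,d-1$.* For each $w\in\Lambda_{s_j}$, solve (T$_R$) with $R=R_j-\langle w,\cdot\rangle$. The optimal value is $-F_j^*(w)$. From these values, construct the penalty $R_{F_j}$ of Proposition 3.1 with $s=s_j$. Set $R_{j+1}=R_j+R_{F_j}$.

*Round $p$.* Solve (T$_R$) with $R=R_d$, and return its optimal point.

**Theorem 3.2.** *On every $G\in\mathcal G$, Algorithm 1 returns an efficient point in $p$ rounds. Its modulus satisfies $\omega(\delta)\le C_p\delta$, where $C_p$ depends only on $p$.*

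*Proof.* Since $s_{j+1}\le s_j/2$, induction shows that $R_j$ is nonnegative and $(s_0-s_j)$-Lipschitz. Hence all the problems solved are scalar problems, and each $F_j$ is $s_j$-coercive.

By Proposition 3.1, the nonempty sets $Z_{s_j}(F_j)$ are nested, and their dimension decreases until it reaches zero. Therefore

$$Z_{s_d}(F_d)=\{x^*\}\subset Z_{s_0}(F_0),$$

and the output is $z=x^*+F_0(x^*)\mathbf 1$.

Take $\xi\in\partial F_0(x^*)$ with $|\xi|\le\frac1{2p}$. For $y=x+t\mathbf 1\in G$ with $x\in H$, we have

$$\langle\tfrac1p\mathbf 1-\xi,\,y-z\rangle=t-F_0(x^*)-\langle\xi,x-x^*\rangle\ge0.$$

Since $\frac1p\mathbf 1-\xi\gg0$, the point $z$ is efficient.

For $|w|\le s_d$, the function $F_d-\langle w,\cdot\rangle$ has a minimizer. This minimizer lies in $Z_{s_d}(F_d)$, so it equals $x^*$. Thus $x^*$ is a sharp minimum in the sense of Polyak [12]:

$$F_d(x)\ge F_d(x^*)+s_d|x-x^*|\qquad(x\in H). \tag{3.5}$$

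Let $\operatorname{dist}(G,G')\le\delta$. By property 3 of Proposition 3.1, $\sup|F_d-F'_d|\le(1+B)^d\delta$. Apply (3.5) to each of the two problems at the minimizer of the other, and add the inequalities. This gives

$$|x^*-x^{*\prime}|\le(1+B)^d\delta/s_d.$$

Finally, $\|z-z'\|\le2|x^*-x^{*\prime}|+\delta$. □

*Proof of Theorem 1.2.* Project $G$ onto its first $r$ coordinates. This does not increase distances, and every scalar problem for the projection is a scalar problem for $G$. Compute an efficient point $z$ of the projection by Algorithm 1, or by minimizing $y_1$ if $r=1$. Return $(z,1,\dots,1)$. This point lies in $G$, its first $r$ objectives are tight, and its Lipschitz constant depends only on $r$. □

## 4. Conclusion

For deterministic schemes based on convex nondecreasing scalarizations, guaranteeing $k$ tight objectives with Lipschitz stability takes exactly $k$ rounds. With fewer rounds the optimal Hölder exponent is $1/2$, however large the finite number of problems in each round. The first point of Thuy, Kim and Thien realizes the case $k=2$, and efficiency is the case $k=p$.

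Algorithm 1 solves $p^{O(p)}$ scalar problems per round. Its purpose is to show that the lower bound is attained, and we make no claim about its practical performance. We do not know whether polynomially many problems suffice when only $p$ rounds are allowed. The lower bound does not cover stability in distribution for randomized schemes, direct use of the decision variables, or nonconvex scalarizations such as the product $\prod_jf_j$ treated in [1].
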